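# Parameter Sets That Allow Universal Weighted MSE Improvement of Least Squares in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the parameters of a linear model lie in an ellipsoid, the least-squares (LS) estimator can be improved under all weighted mean-squared error (MSE) measures at once. When they are unrestricted, it cannot. We ask which constraints make such an improvement possible. For real Gaussian noise of known covariance and an arbitrary closed parameter set, we prove that some estimator reduces every weighted MSE by a fixed factor if and only if a mechanical condition holds: a neighborhood of the set, of some fixed width, contains no nearly balanced network of strings under tension. The condition involves neither the model matrix nor the noise covariance, and it leads to upper and lower bounds on the best factor. If only a strict reduction at each point is required, a Stein effect appears. LS is admissible in the matrix sense on the edges of the planar honeycomb, whereas on the diamond net in three or more dimensions all weighted MSEs can be reduced simultaneously. We also exhibit a set on which a fixed factor is attainable but not by any generalized Bayes estimator, and a set on which the possibility of strict improvement depends on the noise level.**

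***Index Terms*—Admissibility, equilibrium stress, matrix domination, restricted parameter sets, Stein effect.**

## I. Introduction

The James–Stein estimator [2] has smaller total mean-squared error (MSE) than least squares (LS), but it pays for this with larger errors in some components. Without prior information this cost is unavoidable [3]. Eldar [1] showed that a bound on the norm of the parameter vector removes it. She characterized the linear estimators that dominate LS over an ellipsoid under every weighted MSE, which amounts to domination of the MSE matrix [4].

This leaves open what it is about a norm bound that makes universal improvement possible. Many constraints do not bound the parameters: they may be positive, sparse or integer-valued, or lie on a curve or a surface. For linear estimators boundedness is necessary (Proposition 1). For general estimators it is not. We will see that every weighted MSE can be reduced by a fixed factor on a sinusoid of arbitrarily small amplitude, while LS cannot be dominated at all on a catenoid.

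Most work on restricted Gaussian means concerns one fixed loss. Hartigan [5] showed that the uniform prior on a convex set improves the total MSE. Marchand and Strawderman [6] gave a general sufficient condition for the usual estimator to remain minimax, which for location problems requires that translates of the set exhaust the space. Kubokawa and Strawderman [7] treated linear combinations of positive means. Domination under a family of quadratic losses was studied by Brown [8], and matrix domination for a matrix of means in [9], [10], in each case without constraints. We know of no earlier characterization of the constraints that permit matrix domination. It cannot be obtained by considering the weights one at a time: on the honeycomb each weighted MSE separately can be reduced by a fixed factor, and yet LS is admissible in the matrix sense (Corollary 3).

Our main result characterizes, for real Gaussian noise of known covariance, the closed sets on which one estimator reduces all weighted MSEs by a fixed factor. The idea is that a least favorable prior must specify a weight as well as a parameter, and is therefore a matrix-valued measure. LS is formally the Bayes rule for such a prior when the prior is divergence free. This is the equilibrium equation of a structure under tension.

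Several of our tools have precedents. The differential inequality for the bias follows Hodges and Lehmann [11], and the admissibility argument follows Blyth [12] and Brown [13]. Duality between stresses and contracting motions is classical for finite tensegrities [14]; see [15] for a continuous version. Our network constant is an analog of the Cheeger constant, whose duality with bounded vector fields goes back to Strang [16]. Divergence-free positive tensors are studied in [17].

Section II formulates the problem, and Section III proves the characterization. In Section IV we consider periodic sets and the weaker requirement of strict improvement at each point. We do not characterize strict improvement for arbitrary sets. Section V shows that no condition on the set alone can do so. Examples are collected in Section VI.

## II. Matrix Domination over a General Set

All vectors and matrices are real. For symmetric matrices, $A\preceq B$ ($A\prec B$) means that $B-A$ is positive semidefinite (definite). The closed ball of radius $R$ about the origin is $B_R$, and the open $r$-neighborhood of a set $\Theta$ is $\Theta_r$. For a vector field $v$ with Jacobian $Dv$ we write $\mathcal Sv=(Dv+Dv^T)/2$.

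### A. Estimation Problem

We observe $y=Hx+n$, where $H$ is known and has full column rank $m$, and $n\sim\mathcal N(0,C)$ with $C\succ0$ known. The vector $x$ belongs to a known nonempty closed set $\Theta\subseteq\mathbb R^m$. The LS estimate is

$$z=QH^TC^{-1}y\sim\mathcal N(x,Q),\qquad Q=(H^TC^{-1}H)^{-1}.$$

An estimator $\hat x$, not necessarily linear, has MSE matrix $M(x)=E_x\{(\hat x-x)(\hat x-x)^T\}$. Its MSE with weight $W\succeq0$ is $\mathrm{Tr}(WM(x))$. For LS, $M(x)=Q$.

Since $z$ is sufficient, replacing $\hat x$ by $E\{\hat x\mid z\}$ subtracts $E_x\{\mathrm{Cov}(\hat x\mid z)\}$ from $M(x)$. We may therefore write

$$\hat x=z+Qg(z),\qquad b(x)=E_x\{g(z)\}.$$

If the MSE is finite at one point, the Cauchy–Schwarz inequality shows that $b$ is finite and smooth on all of $\mathbb R^m$, and that it may be differentiated under the integral. This gives $Db(x)=E_x\{g(z)(z-x)^T\}Q^{-1}$. Wherever $M(x)$ is finite, we obtain the matrix form of Stein's identity (cf. [10]):

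$$M(x)=Q+Q\Delta(x)Q,\qquad \Delta(x)=2\mathcal Sb(x)+E_x\{gg^T\}.\tag{1}$$

### B. Uniform and Strict Improvement

*Definition 1:* The *margin* $\gamma(\Theta)$ is the supremum of all $\gamma\ge0$ for which some estimator satisfies

$$M(x)\preceq(1-\gamma)Q\quad\text{for all }x\in\Theta.\tag{2}$$

LS is *uniformly improvable* on $\Theta$ if $\gamma(\Theta)>0$. It is *strictly improvable* if some estimator has $M(x)\prec Q$ for all $x\in\Theta$. It is *admissible* if $M(x)\preceq Q$ on $\Theta$ forces $\hat x=z$ almost surely.

Condition (2) says that every weighted MSE is at most $1-\gamma$ times that of LS. All these notions are preserved by the change of variables $x\to Tx$, $Q\to TQT^T$ with $T$ invertible.

*Proposition 1:* If $\Theta$ is bounded, then a linear estimator improves LS uniformly. If $\Theta$ is unbounded, then no affine estimator improves LS strictly.

*Proof:* Take $Q=I$. If $\Theta\subseteq B_L$, the shrunken estimator $\alpha z$ with $\alpha=L^2/(1+L^2)$ has $M(x)\preceq\alpha I$ (cf. [1]). Conversely, conditioning on $z$ preserves affinity, and $Gz+d$ has MSE matrix $GG^T+\beta\beta^T$ with $\beta=(G-I)x+d$. Strict improvement gives $\|G\|<1$ and $\|\beta\|<1$. Thus $G-I$ is invertible and $x$ is bounded. ■

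### C. Networks and Stresses

A *network* is a finite nonempty family of segments $[p_e,q_e]$ with $d_e=q_e-p_e\ne0$ and weights $w_e>0$. We regard segment $e$ as a string with tension $w_e\|d_e\|$. The net force at an endpoint $p$ is

$$f(p)=\sum_{e:\,p_e=p}w_ed_e-\sum_{e:\,q_e=p}w_ed_e .$$

For every vector field $v$,

$$\sum_e w_ed_e^T\big(v(q_e)-v(p_e)\big)=-\sum_p f(p)^Tv(p).\tag{3}$$

*Definition 2:* The *imbalance* of $\Theta$ at width $r>0$ is

$$h_r=\inf\frac{\sum_p\|f(p)\|}{\sum_e w_e\|d_e\|^2},\tag{4}$$

where the infimum is over all networks whose segments lie in $\Theta_r$.

A single segment of length $\ell$ has ratio $2/\ell$, so that $h_r\le1/r$. An invertible linear map changes the ratio in (4), and the width of a neighborhood, by bounded factors. It therefore preserves the property that $h_r>0$ for some $r$.

The next definition describes structures that are exactly balanced.

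*Definition 3:* A *stress* on $\Theta$ is a matrix-valued measure $\Pi=A(x)\mu(dx)$ with the following properties. The measure $\mu$ is nonzero, positive and supported in $\Theta$, and $\mu(B_R)$ is bounded by a polynomial in $R$. The matrix $A(x)\succeq0$ has unit trace. Finally,

$$\int\mathrm{Tr}(A\,\mathcal Sv)\,d\mu=0\tag{5}$$

for every compactly supported $C^1$ field $v$.

Applying (5) to $\eta v$, where $v$ is any $C^1$ field and $\eta$ is a compactly supported $C^1$ function, gives

$$\int\eta\,\mathrm{Tr}(A\,\mathcal Sv)\,d\mu=-\int v^TA\nabla\eta\,d\mu.\tag{6}$$

A nonempty closed set $\Theta'$ is a *limit set* of $\Theta$ if $\mathrm{dist}(\cdot,\Theta-x_k)\to\mathrm{dist}(\cdot,\Theta')$ locally uniformly for some sequence $x_k$. In particular, $\Theta$ is a limit set of itself.

## III. Sets That Allow Uniform Improvement

*Theorem 1:* In the Gaussian model of Section II, the following are equivalent for every nonempty closed set $\Theta\subseteq\mathbb R^m$:

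1. LS is uniformly improvable on $\Theta$.
2. $h_r>0$ for some $r>0$.
3. There is a $C^2$ field $v$ on $\mathbb R^m$, bounded together with its first and second derivatives, such that $\mathcal Sv\preceq-cI$ on $\Theta$ for some $c>0$.
4. No limit set of $\Theta$ carries a stress.

In particular, uniform improvability does not depend on $H$ or $C$. If $Q=I$, then for every $0<r\le1$,

$$\exp\left(-\frac{c_m}{r^4h_r^2}\right)\le\gamma(\Theta)\le2r^2+6h_r,\tag{7}$$

where $c_m$ depends only on $m$, and the left side is $0$ when $h_r=0$.

The passage from networks to vector fields is provided by the following lemma.

*Lemma 1:* If $h_r>0$, then there is a $C^2$ field $v$ with $\|v\|\le1$ everywhere and $\mathcal Sv\preceq-h_rI$ on $\Theta$. Its derivatives of order $j=1,2$ are $O(r^{-j})$, with constants depending only on $m$.

*Proof:* See Appendix I. ■

*Proof of Theorem 1:* We prove $1\Rightarrow2\Rightarrow3\Rightarrow1$ for $Q=I$. Since statements 1 and 2 are invariant under linear changes of variables, they are then equivalent for every $Q$. We also prove $3\Rightarrow4\Rightarrow2$. These implications, like $2\Rightarrow3$, do not involve $Q$.

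*1 ⇒ 2.* Suppose that (2) holds. Fix $x_0\in\Theta$ and a unit vector $u$, and put

$$\xi=u^T(\hat x-x_0),\qquad \zeta=z-x_0,\qquad L_a=e^{a^T\zeta-\|a\|^2/2}.$$

Then $E_{x_0}\{\xi^2\}\le1-\gamma$. A change of measure, followed by differentiation in $a$ along $u$, gives

$$u^Ta+u^Tb(x_0+a)=E_{x_0}\{\xi L_a\},$$

$$1+u^TDb(x_0+a)u=E_{x_0}\{\xi\,u^T(\zeta-a)L_a\}.$$

Now $E_{x_0}\{L_a^2\}=e^{\|a\|^2}$, and

$$E_{x_0}\{(u^T(\zeta-a))^2L_a^2\}=e^{\|a\|^2}\big(1+(u^Ta)^2\big)\le e^{2\|a\|^2}.$$

By the Cauchy–Schwarz inequality, for every $r>0$ we have on $\Theta_r$

$$\|b\|\le\beta_r:=r+e^{r^2/2},\qquad \mathcal Sb\preceq-\big(1-e^{r^2}\sqrt{1-\gamma}\big)I.\tag{8}$$

Integrate the second inequality along each segment of a network in $\Theta_r$, and use (3) with $v=b$. The result is

$$1-e^{r^2}\sqrt{1-\gamma}\le\beta_rh_r.$$

If $\beta_rh_r\le1$, then $1-\gamma\ge e^{-2r^2}(1-\beta_rh_r)^2$, and hence

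$$\gamma\le2r^2+2\beta_rh_r.\tag{9}$$

Otherwise (9) is trivial. Since $\beta_r<3$ for $r\le1$, this proves the upper bound in (7). Choosing $2r^2<\gamma$ gives $h_r>0$.

*2 ⇒ 3.* This is Lemma 1.

*3 ⇒ 1.* We construct an estimator whose bias is close to a small multiple of $v$. Scale $v$ so that $\|v\|\le1$, and let $\Lambda$ bound its second derivatives. Fix a real even Schwartz function $\kappa$ with integral 1 whose Fourier transform $\hat\kappa$ is supported in $B_1$. For $N\ge1$ let $\kappa_N(x)=N^m\kappa(Nx)$, and define $\psi_N$ by

$$\hat\psi_N(\omega)=\hat\kappa(\omega/N)\,e^{\|\omega\|^2/2}.$$

The convolution of $\psi_N$ with the standard Gaussian density is $\kappa_N$. Bounding the derivatives of $\hat\psi_N$ up to order $m+1$ shows that $G_N:=\int|\psi_N|=O(e^{N^2})$.

Take $g=\epsilon\,v*\psi_N$. Then $\|g\|\le\epsilon G_N$ and $b=\epsilon\,v*\kappa_N$. We have $\|D(v*\kappa_N)-Dv\|=O(\Lambda/N)$, which is at most $c/2$ for some $N=O(1+\Lambda/c)$. By (1),

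$$\Delta(x)\preceq(-\epsilon c+\epsilon^2G_N^2)I,\qquad x\in\Theta.$$

The choice $\epsilon=c/(2G_N^2)$ gives $\gamma(\Theta)\ge c^2/(4G_N^2)>0$.

To obtain the lower bound in (7), use the field of Lemma 1 and put $t=1/(r^2h_r)$. Since $r\le1$ and $h_r\le1/r$, we have $t\ge1$, $c=h_r\ge1/t$ and $N=O(t)$. Thus $\gamma(\Theta)\ge e^{-c_mt^2}$.

*3 ⇒ 4.* Let $\Theta'$ be the limit of $\Theta-x_k$. A subsequence of $v(\cdot+x_k)$ converges locally in $C^1$ to a bounded field $v'$ with $\mathcal Sv'\preceq-cI$ on $\Theta'$. Suppose that $\Theta'$ carries a stress. Apply (6) to $v'$, with $0\le\eta\le1$ equal to 1 on $B_R$, supported in $B_{2R}$, and satisfying $\|\nabla\eta\|\le2/R$. Then

$$c\,\mu(B_R)\le\frac{2\sup\|v\|}{R}\,\mu(B_{2R}).$$

Hence $\mu(B_{2R})/\mu(B_R)\to\infty$, which contradicts polynomial growth.

*4 ⇒ 2.* Suppose that $h_r=0$ for all $r$. For each $k$ choose a network in $\Theta_{1/k}$ with $\sum_ew_e\|d_e\|^2=1$ and $\sum_p\|f(p)\|\le1/k$. Let $\lambda_e$ be the uniform probability measure on segment $e$, and set

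$$\Pi_k=\sum_ew_ed_ed_e^T\lambda_e,\qquad\mu_k=\mathrm{Tr}\,\Pi_k,\qquad\nu_k=k\sum_p\|f(p)\|\,\delta_p.$$

The measure $\mu_k$ has mass 1, and $\nu_k$ has mass at most 1. By (3), every $C^1$ field $v$ satisfies

$$\left|\int\mathrm{Tr}(\mathcal Sv\,d\Pi_k)\right|\le\frac1k\int\|v\|\,d\nu_k.\tag{10}$$

We next choose a center around which these measures have controlled growth. Let $\theta(x)=(1+\|x\|)^{-m-1}$ and $c_1=3\int\theta/\mathrm{vol}(B_1)$. There is a point $x_k$ such that

$$\int\theta(x-x_k)\,d(\mu_k+\nu_k)(x)<c_1\,\mu_k(x_k+B_1).\tag{11}$$

Indeed, as functions of $x_k$, the left side integrates to at most $2\int\theta$ and the right side to $3\int\theta$.

Translate all three measures by $-x_k$ and divide them by $\mu_k(x_k+B_1)$. By (11) they are bounded on compact sets, uniformly in $k$. A subsequence of the matrix measures therefore converges vaguely to some $\Pi\succeq0$. Its trace $\mu$ satisfies $\mu(B_1)\ge1$ and $\int\theta\,d\mu\le c_1$, so it is nonzero and has polynomial growth. Equation (5) follows from (10) and (11).

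Finally, $\mathrm{dist}(0,\Theta-x_k)\le2$. Along a further subsequence, $\Theta-x_k$ thus converges to a limit set $\Theta'$. Since the $k$th network lies in $\Theta_{1/k}$, the support of $\mu$ lies in $\Theta'$. Hence statement 4 fails. ■

## IV. Strict Improvement and Periodic Sets

### A. An Admissibility Condition

By Theorem 1, any stress on $\Theta$ rules out uniform improvement. A stress that grows slowly enough rules out strict improvement as well.

*Proposition 2:* Suppose that $\Theta$ carries a stress with $\mu(B_R)=O(R^2)$ as $R\to\infty$. Then LS is not strictly improvable on $\Theta$. If also $\Pi(B_R)\succ0$ for some $R$, then LS is admissible on $\Theta$.

*Proof:* Let $\Delta\preceq0$ on $\Theta$, and put $J(x)=E_x\{g^TA(x)g\}$. By Jensen's inequality and (1),

$$b^TAb\le J\le-2\,\mathrm{Tr}(A\,\mathcal Sb).$$

In particular, $J$ is locally bounded on $\Theta$. Using (6) with $\eta^2$ in place of $\eta$,

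$$\int\eta^2J\,d\mu\le4\int\eta\,b^TA\nabla\eta\,d\mu\le4\left(\int\eta^2J\,d\mu\right)^{1/2}\left(\int\|\nabla\eta\|^2d\mu\right)^{1/2}.$$

Therefore

$$\int\eta^2J\,d\mu\le16\int\|\nabla\eta\|^2\,d\mu.\tag{12}$$

Take $\eta(x)=\chi\big(\log(1+\|x\|^2)/\log R\big)$, where $\chi$ is smooth, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. Summing over dyadic annuli shows that the right side of (12) is $O(1/\log R)$. Letting $R\to\infty$ gives $J=0$ $\mu$-almost everywhere.

The Gaussian density is positive, so Fubini's theorem gives $\Pi(B_R)g(z)=0$ for every $R$ and almost every $z$. If $u\ne0$ is in the range of some $\Pi(B_R)$, then $u^Tg=0$ and hence $u^T\Delta u=0$. This excludes strict improvement. If $\Pi(B_R)\succ0$, then $g=0$. ■

### B. Periodic Sets

Let $\Theta$ be invariant under a lattice $\Gamma$ of rank $m$, with a half-open fundamental cell $F$. Denote by $\mathcal K$ the set of *mean stresses* $\Pi(F)$, where $\Pi$ ranges over the $\Gamma$-periodic stresses on $\Theta$ with $\mu(F)=1$.

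*Theorem 2:* Let $\Theta$ be closed and $\Gamma$-periodic. For every $Q$:

1. LS is uniformly improvable if and only if $\mathcal K$ is empty.
2. If $\mathcal K$ contains a matrix of rank at most 2, then LS is not strictly improvable.
3. If $\mathrm{Tr}(P)>2\lambda_{\max}(P)$ for all $P\in\mathcal K$, then LS is strictly improvable.

Thus strict and uniform improvability coincide for periodic sets in the plane. If $\mathcal K$ consists of a single matrix, then strict improvement is possible exactly when its rank is at least 3, because a linear change of variables turns that matrix into a multiple of a projection. The inequality in part 3 is familiar from shrinkage under weighted losses [8]. Here the weights that matter are selected by the geometry of $\Theta$.

The proof uses the following lemma.

*Lemma 2:* Let $S$ be symmetric, with $\mathrm{Tr}(SP)<0$ for all $P\in\mathcal K$. Then there is a $\Gamma$-periodic trigonometric polynomial field $p$ such that $S+\mathcal Sp\prec0$ on $\Theta$.

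*Proof:* Consider the continuous symmetric-matrix-valued functions on the compact set $\Theta/\Gamma$. If the claim fails, the affine subspace $\{S+\mathcal Sp\}$ misses the open convex cone of negative definite functions. By the Hahn–Banach theorem, a nonzero matrix measure $\Pi$ is nonpositive on the cone and nonnegative on the affine subspace.

The first property gives $\Pi\succeq0$. The second gives $\int\mathrm{Tr}(\mathcal Sp\,d\Pi)=0$ for all $p$, and $\mathrm{Tr}(S\,\Pi(F))\ge0$. Trigonometric polynomials are dense among periodic $C^1$ fields. Periodizing a test field therefore shows that the periodic extension of $\Pi$ satisfies (5). After normalization, this contradicts the hypothesis. ■

*Proof of Theorem 2:* If $\mathcal K$ is empty, Lemma 2 with $S=0$ gives statement 3 of Theorem 1. If $\mathcal K$ is nonempty, statement 4 of that theorem fails. This proves part 1.

For part 2, let the range $V$ of $\Pi(F)$ have dimension at most 2. Since $A\succeq0$, the matrix $A(x)$ annihilates $V^\perp$ for $\mu$-almost every $x$. Choose a smooth function $\phi\ge0$ that depends only on the projection of $x$ onto $V^\perp$, has compact support in that variable, and satisfies $\phi\mu\ne0$. Then $A\nabla\phi=0$, so $\phi\Pi$ is a stress. It is supported within a bounded distance of $V$, and by the periodicity of $\mu$ its mass in $B_R$ is $O(R^2)$. Proposition 2 now applies.

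Part 3 is proved in Appendix II. ■

### C. A Stein Effect for All Weights

On a graph, finding the stresses reduces to balancing forces at the vertices.

*Lemma 3:* Let $\Theta$ be a locally finite union of segments that meet only at endpoints. A positive semidefinite matrix measure on $\Theta$ satisfies (5) if and only if it has no mass at the vertices, equals $t_eu_eu_e^T$ times length on each edge $e$ for a constant $t_e\ge0$, and satisfies $\sum_{e\ni p}t_eu_e=0$ at each vertex $p$. Here $u_e$ is the unit direction of $e$, oriented away from $p$.

*Proof:* Near an interior point $x_0$ of an edge, test (5) with $v=\eta(x)aa^T(x-x_0)$, where $a\perp u_e$. This gives $Aa=0$, and so $A=u_eu_e^T$. Testing with $\eta u_e$ shows that $\mu$ is a constant multiple of length on the open edge. For fields supported near a vertex $p$, (5) then reads

$$\mathrm{Tr}\big(\Pi(\{p\})\,Dv(p)\big)=v(p)^T\sum_{e\ni p}t_eu_e.$$

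Since $v(p)$ and $Dv(p)$ are arbitrary, $\Pi(\{p\})$ and the sum both vanish. The converse follows by integrating along the edges. ■

For $m\ge2$, let $u_0,\dots,u_m$ be the unit vectors pointing to the vertices of a regular simplex centered at the origin. Let $\Gamma$ be the lattice generated by their differences. The *diamond net* is

$$\mathcal D_m=\bigcup_{a\in\Gamma}\ \bigcup_{i=0}^m\,[a,a+u_i].$$

Thus $\mathcal D_2$ is the honeycomb, and $\mathcal D_3$ is the network of bonds in a diamond crystal.

*Corollary 3:* For every $Q$, LS is admissible on $\mathcal D_2$. For $m\ge3$ it is strictly, but not uniformly, improvable on $\mathcal D_m$. For every $m\ge2$ and each single nonzero weight $W\succeq0$, some estimator reduces that weighted MSE by a fixed factor on $\mathcal D_m$.

*Proof:* The segments form a connected graph and meet only at endpoints. The edge directions at a vertex are either $u_0,\dots,u_m$ or their negatives. Up to scale, the only linear relation among them is $\sum_iu_i=0$. By Lemma 3, the stresses are exactly those with all tensions equal. Since $\sum_iu_iu_i^T$ is a multiple of $I$, we get $\mathcal K=\{I/m\}$. The first two claims follow from Proposition 2 and Theorem 2.

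For the last claim put $W'=QWQ$. Suppose that no periodic trigonometric polynomial field $p$ has $\mathrm{Tr}(W'\mathcal Sp)<0$ on $\mathcal D_m$. Separation, as in Lemma 2, gives a nonzero positive periodic measure $\mu$ on $\mathcal D_m$ with $W'\nabla\mu=0$ in the sense of distributions. Then $\mu$ is invariant under translations along the range of $W'$. This is impossible, because $\mathcal D_m$ contains no line.

So such a $p$ exists. Multiplying its coefficient at each frequency $\omega$ by $e^{\omega^TQ\omega/2}$ gives a trigonometric polynomial $\tilde p$ with

$$E_x\{\tilde p(z)\}=p(x).\tag{13}$$

For $g=\epsilon\tilde p$ with $\epsilon$ small, (1) shows that $\mathrm{Tr}(W'\Delta)$ is bounded above by a negative constant on $\mathcal D_m$. ■

### D. Failure of Bayes Estimators

A generalized Bayes estimator with a finite marginal density $\varphi$ has $g=\nabla\log\varphi$ [13]. Gradient fields do not suffice in Theorem 1.

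Start from the lines of the unit square grid in $\mathbb R^2$. Delete the open edge from $(i,j)$ to $(i+1,j)$ when $i+j\equiv0\pmod4$, and the open edge from $(i,j)$ to $(i,j+1)$ when $i+j\equiv2\pmod4$. What remains is the *herringbone* pattern $\mathcal H$.

*Theorem 4:* For every $Q$, LS is uniformly improvable on $\mathcal H$, but not by any estimator for which $g$ is the gradient of a smooth function. In particular, no generalized Bayes estimator with a finite marginal density improves LS uniformly on $\mathcal H$.

*Proof:* Assign zero tension to the deleted edges. By Lemma 3, the tension of a stress is constant along each grid line. Every grid line has a deleted edge, so $\mathcal H$ carries no stress. Theorem 2 gives the first claim.

Now suppose that $g$ is a gradient and that (2) holds with $\gamma>0$. Gaussian convolution preserves the vanishing of the curl, so $b=\nabla\psi$ for a smooth function $\psi$. By (1), $\nabla^2\psi\preceq-cI$ on $\mathcal H$ for some $c>0$. Every point of the plane is within a bounded distance of $\mathcal H$. Hence (8), applied after whitening, shows that $b$ is bounded.

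The function $\psi(x)+c\|x\|^2/4$ therefore tends to infinity, and it attains a minimum over $\mathcal H$. Each vertex of the grid has lost exactly one edge, so every point of $\mathcal H$ is interior to a segment contained in $\mathcal H$. At the minimum, the second derivative along that segment is at most $-c/2$, a contradiction. ■

## V. Dependence on the Noise Level

All the criteria so far depend on $\Theta$ alone. For strict improvement on general sets, there is no necessary and sufficient criterion of this kind.

*Theorem 5:* Let $Q=\sigma^2I$ and

$$\Theta=\{x\in\mathbb R^2:\ x_2\ge0,\ |x_1|\le e^{x_2^2}\}.$$

Then LS is strictly improvable if $\sigma^2\le1/24$, and is not strictly improvable if $\sigma^2>1/2$.

*Proof:* See Appendix III. ■

## VI. Examples

*Example I (convex, sparse and discrete sets):* If $\Theta$ contains arbitrarily long segments, then $h_r=0$ for all $r$. Hence LS is uniformly improvable on a closed convex set if and only if the set is bounded. The vectors with at most $k\ge1$ nonzero entries include a whole line, so Proposition 2 excludes even strict improvement on them. In contrast, LS is uniformly improvable on every set with a positive minimum distance between its points. In Theorem 1, take $v(x)=p-x$ near each $p\in\Theta$, multiplied by a translate of a fixed cutoff.

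*Example II (known norm):* Let $Q=I$, fix $m\ge2$, and let $\Theta$ be the sphere $\|x\|=L$. We claim that

$$\gamma(\Theta)=\frac{2+o(1)}{L},\qquad L\to\infty.$$

For a regular polygon inscribed in a great circle, with equal weights, $f(p)$ is a negative multiple of $p$. Then (3) with $v(x)=x$ shows that the ratio in (4) is $1/L$. Thus $h_r\le1/L$ for every $r$, and letting $r\to0$ in (9) gives $\gamma(\Theta)\le2/L$.

Conversely, take $\hat x=(L-\tau)z/\|z\|$ with $0<\tau<1$. At $x=(L,0,\dots,0)^T$ its MSE matrix is diagonal by symmetry. Expanding in $(z-x)/L$ gives

$$M_{11}=\tau^2+O(L^{-1}),\qquad M_{ii}=(1-\tau/L)^2+O(L^{-2}),\quad i\ge2.$$

The claim follows from rotation invariance on letting $\tau\uparrow1$. In particular, (9) is asymptotically sharp.

The best affine margin is only $1/(1+L^2)$. Indeed, for $Gz+d$, a unit vector $u$ and $k=u^TGu$, one of the points $\pm Lu$ has $u^TMu\ge k^2+L^2(1-k)^2\ge L^2/(1+L^2)$. The estimator of Proposition 1 attains this value.

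*Example III (curves):* Let $\Theta$ be an embedded unit-speed curve $q:\mathbb R\to\mathbb R^m$ with bounded derivatives of every positive order and a tubular neighborhood of fixed radius. Then LS is uniformly improvable if and only if

$$\inf_s\int_s^{s+T}\|q''(t)\|^2dt>0\quad\text{for some }T>0.\tag{14}$$

If (14) fails, every $\Theta_r$ contains arbitrarily long segments, and $h_r=0$. If it holds, put

$$\alpha(s)=-\int_0^T(1-t/T)\,\|q''(s+t)\|^2dt.$$

Let $q(s)$ be the point of the curve nearest to $x$, and define

$$v(x)=\alpha(s)q'(s)+q''(s)-\lambda\big(x-q(s)\big),$$

cut off inside a thin tube. On the curve, $Dv=aq'^T-\lambda(I-q'q'^T)$, where $a=(\alpha q'+q'')'$ is bounded and

$$q'^Ta=\alpha'-\|q''\|^2=-\frac1T\int_s^{s+T}\|q''(t)\|^2dt.$$

For large $\lambda$, statement 3 of Theorem 1 follows. Thus every nondegenerate helix or sinusoid allows uniform improvement, and a parabola does not.

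*Example IV (decision boundaries and minimal surfaces):* Let $\Theta$ be the union of the Voronoi edges of a planar point set with positive minimum distance and finite covering radius. Give each edge a tension equal to the distance between the two points it separates. The forces at a vertex, rotated by a right angle, are the sides of a closed polygon and hence sum to zero. This is Maxwell's reciprocal figure [18]. By Lemma 3 and Proposition 2, LS is admissible on $\Theta$.

On a properly embedded minimal surface without boundary, let $\Pi$ be the projection onto the tangent plane times area. Equation (5) is then the vanishing of the first variation of area. Polynomial area growth therefore excludes uniform improvement. The catenoid has quadratic area growth and nonparallel tangent planes, so LS is admissible on it, although it contains no line segment.

## Appendix I: Proof of Lemma 1

Write $h=h_r$. Consider finitely many segments in $\Theta_r$ whose endpoints have dyadic rational coordinates. The left side of (3) is bilinear in the weights $w_e$ and the values $v(p)$. Let the weights range over the simplex $w_e\ge0$, $\sum_ew_e\|d_e\|^2=1$, and let each $v(p)$ range over $B_1$.

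For fixed weights, the minimum over $v$ is $-\sum_p\|f(p)\|\le-h$. By von Neumann's minimax theorem, a single $v$ achieves a value at most $-h$ for all weights. At the vertices of the simplex this says that

$$(q-p)^T\big(v(q)-v(p)\big)\le-h\|q-p\|^2\tag{15}$$

for each of the chosen segments $[p,q]$. There are countably many dyadic points. A diagonal argument therefore gives a map $v_*$ from the dyadic points to $B_1$ that satisfies (15) whenever $[p,q]\subset\Theta_r$.

It remains to smooth $v_*$. Let $v_k(x)=v_*(2^{-k}\lfloor2^kx\rfloor)$, with rounding in each coordinate. Let $\phi$ be a fixed smooth probability density, rescaled to have support in $B_{r/2}$. The fields $v_k*\phi$ are bounded by 1, and their derivatives of order $j\le3$ are $O(r^{-j})$. A subsequence converges locally in $C^2$ to a field $v$ with the required bounds.

Fix $x\in\Theta$ and a dyadic vector $a$ with $0<\|a\|<r/4$. For large $k$ and all $s\in B_{r/2}$, the roundings of $x+s$ and $x+s+a$ differ by exactly $a$. Both lie in the open ball of radius $r$ about $x$, so (15) applies to them. Averaging over $s$ and passing to the limit gives

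$$a^T\big(v(x+a)-v(x)\big)\le-h\|a\|^2.$$

Replacing $a$ by $2^{-j}a$ and letting $j\to\infty$ yields $a^TDv(x)a\le-h\|a\|^2$. Dyadic directions are dense, so $\mathcal Sv(x)\preceq-hI$. ■

## Appendix II: Proof of Theorem 2, Part 3

We add a periodic corrector to a field of James–Stein type, in the manner of homogenization theory [19].

For $s\in B_1$ let $S(s)=2ss^T-I$. For every $P\in\mathcal K$,

$$\mathrm{Tr}(S(s)P)\le2\lambda_{\max}(P)-\mathrm{Tr}(P)<0.$$

Lemma 2 gives a trigonometric polynomial for each $s$, and the same polynomial works in a neighborhood of $s$. By compactness there are finitely many polynomials $p_j$, a smooth partition of unity $\chi_j$ on $B_1$, and $c>0$, such that

$$S(s)+\sum_j\chi_j(s)\,\mathcal Sp_j(x)\preceq-2cI,\qquad s\in B_1,\ x\in\Theta.\tag{16}$$

For $R\ge1$ put

$$\rho(x)=(R^2+\|x\|^2)^{1/2},\qquad v_0(x)=-\frac{x}{\rho^2},\qquad a_j(x)=\frac{\chi_j(x/\rho)}{\rho^2}.$$

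With $\tilde p_j$ as in (13), define

$$g_0=v_0+\sum_ja_j\tilde p_j.$$

We have $Dv_0=\rho^{-2}S(x/\rho)$. Moreover, $g_0=O(\rho^{-1})$, while $D^2v_0$ and $\nabla a_j$ are $O(\rho^{-3})$. Here and below the constants are independent of $x$ and $R$.

Since $\rho\ge1$ is 1-Lipschitz, $\rho(x+s)^{-1}\le(1+\|s\|)\rho(x)^{-1}$ for all $s\in\mathbb R^m$. Gaussian moments are finite, so $E_x\{\|g_0\|^2\}=O(\rho(x)^{-2})$. For the same reason, replacing $Dv_0(z)$ and $a_j(z)$ by their values at $x$ changes $E_x\{Dg_0(z)\}$ by $O(\rho(x)^{-3})$. Thus $b_0(x)=E_x\{g_0(z)\}$ satisfies

$$Db_0(x)=Dv_0(x)+\sum_ja_j(x)Dp_j(x)+O(\rho(x)^{-3}).$$

Because $\rho\ge R$, (16) shows that $\mathcal Sb_0\preceq-c\rho^{-2}I$ on $\Theta$ when $R$ is large. For $g=\epsilon g_0$, (1) then gives

$$\Delta(x)\preceq\big(-2c\epsilon+O(\epsilon^2)\big)\rho(x)^{-2}I,\qquad x\in\Theta.$$

This is negative definite for small $\epsilon>0$. ■

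## Appendix III: Proof of Theorem 5

Write $t=x_2$. Suppose first that $\sigma^2>1/2$ and that $\Delta\preceq0$ on $\Theta$. Then $J(x)=E_x\{g_1^2\}$ satisfies $b_1^2\le J\le-2\partial_1b_1$ there.

Repeat the derivation of (12) on the horizontal segment of $\Theta$ at height $t$. Use the cutoff $\chi(x_1e^{-t^2})$, where $\chi$ is smooth, is supported in $[-1,1]$, and equals 1 on $[-1/2,1/2]$. As $t\to\infty$,

$$\int_{-1}^1J(x_1,t)\,dx_1=O(e^{-t^2}).\tag{17}$$

If $g_1$ is not zero almost everywhere, then $\int_{B_R}g_1^2>0$ for some $R$. Bounding the Gaussian density from below on $B_R$ gives, for some $c>0$,

$$J(x_1,t)\ge c\,e^{-(t+R+1)^2/(2\sigma^2)},\qquad|x_1|\le1.$$

This contradicts (17), since $2\sigma^2>1$. Hence $g_1=0$ and $\Delta_{11}=0$, so the improvement is not strict.

Now let $\sigma^2\le1/24$, and take

$$g_1(z)=-\epsilon z_1e^{-z_2^2/(2\sigma^2)},\qquad g_2(z)=e^{-z_2}.$$

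Put $\alpha(t)=2^{-1/2}e^{-t^2/(4\sigma^2)}$. Gaussian integration gives $b_1=-\epsilon x_1\alpha$ and $b_2=e^{-t+\sigma^2/2}$, and (1) becomes

$$\begin{aligned}
\Delta_{11}&=-2\epsilon\alpha+3^{-1/2}\epsilon^2(x_1^2+\sigma^2)e^{-t^2/(3\sigma^2)},\\
\Delta_{22}&=-2e^{-t+\sigma^2/2}+e^{-2t+2\sigma^2},\\
\Delta_{12}&=\epsilon x_1\alpha\left(\frac{t}{2\sigma^2}-e^{-t/2+\sigma^2/4}\right).
\end{aligned}$$

On $\Theta$ we have $t\ge0$ and $x_1^2\le e^{2t^2}\le e^{t^2/(12\sigma^2)}$. Therefore $\Delta_{22}\le-e^{-t}/2$, and $\Delta_{11}\le-\epsilon\alpha$ for small $\epsilon$. It follows that

$$\frac{\Delta_{12}^2}{\Delta_{11}\Delta_{22}}=O\Big(\epsilon(1+t)^2e^{2t^2+t}\alpha(t)\Big).$$

Since $1/(4\sigma^2)\ge6$, the right side is $O(\epsilon)$ uniformly on $\Theta$. Thus $\Delta\prec0$ on $\Theta$ for small $\epsilon>0$. ■
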